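# An Elementary Proof of Global Exact Penalization for Bilevel Programs with Linear Lower Level Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bilevel programs whose lower level problem is a linear program in which only the right-hand side depends on the upper level variable. Suppose that the lower level problem is solvable at every admissible parameter where it is feasible, and that the upper level objective is Lipschitz continuous on the joint constraint set. Minchenko and Berezhnov proved that every global solution then remains a global solution when the lower level optimality gap is added to the objective with a large enough weight. We give a short self-contained proof of this theorem. It consists of one ratio test and a minimal counterexample, and it uses no error bound, duality, projection or compactness argument. The error bound on which the earlier proofs rest is obtained as a corollary.

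**Keywords:** bilevel programming, exact penalization, partial calmness, optimal value function, error bound, sign pattern.

**AMS subject classifications:** 90C30, 90C05, 91A65

## 1 Introduction

In a bilevel program a leader chooses $x\in R^n$, and a follower responds with a solution $y\in R^m$ of an optimization problem that depends on $x$. We write the problem (BLPP) as

$$G(x,y)\to\min,\quad x\in X,\quad y\in S(x)=\operatorname{Argmin}\{f(x,y)\mid y\in F(x)\}, \tag{1.1}$$

where $X\subset R^n$, $F(x)=\{y\in R^m\mid h_i(x,y)\le 0,\ i\in I\}$ and $I=\{1,\dots,p\}$. A point $(x,y)$ is *feasible* if $x\in X$ and $y\in S(x)$. A *global solution* is a feasible point at which $G$ takes its least value over all feasible points.

Let $\varphi(x)=\inf\{f(x,y)\mid y\in F(x)\}$ and $D=\{(x,y)\mid x\in X,\ y\in F(x)\}$. Following [Outrata, 1988], one can describe the feasible points as the points of $D$ with $f(x,y)\le\varphi(x)$. Penalizing this constraint leads to the problem

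$$P_\mu(x,y)=G(x,y)+\mu\,(f(x,y)-\varphi(x))\to\min,\quad (x,y)\in D. \tag{1.2}$$

In [Ye, 1995] Ye and Zhu characterized local exactness of this penalty by partial calmness. In [Minchenko, 2017, Theorem 2.1] Minchenko and Berezhnov established global exactness for a Lipschitz continuous $G$ and a linear lower level problem with fixed coefficients of $y$. If these coefficients depend on $x$, even partial calmness may fail [Mehlitz, 2021].

The proofs known to us first establish the uniform error bound

$$\operatorname{dist}(y,S(x))\le M\,(f(x,y)-\varphi(x)),\quad x\in \operatorname{dom}S,\ y\in F(x). \tag{1.3}$$

Minchenko and Berezhnov project $y$ onto $S(x)$, describe the tangent and normal cones at the projection, and minimize over the unit vectors in their intersection. They then apply the penalization principle of [Clarke, 1983]. Mehlitz, Minchenko and Zemkoho [Mehlitz, 2021, Theorem 4.1 and Remark 4.3] derive (1.3) from strong linear programming duality and the existence of an optimal dual vertex. One can also quote the bound of [Hoffman, 1952], but this only relocates the difficulty, since that bound and (1.3) follow at once from each other. Proofs of Hoffman's bound by variational methods and by convex analysis can be found in [Azé, 2002] and [Peña, 2019].

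The work closest to ours is combinatorial. Cook, Gerards, Schrijver and Tardos [Cook, 1986] compare two points of a polyhedron through the signs that the constraint forms take on their difference. In [Dadush, 2020, Section 3] and [Ekbatani, 2021, Section 6], bounds of Hoffman type are deduced from the conformal decomposition of a vector into circuits, which goes back to [Fulkerson, 1968] and [Rockafellar, 1969]. We borrow from this line of work the sign patterns and the ratio test, which is the usual inductive step in constructing such a decomposition.

Our simplification is that neither circuits nor a decomposition are needed. One *arbitrary* vector of each sign pattern suffices, and such vectors exist and are finite in number for trivial reasons. A single step along one of them, applied to a minimal counterexample, proves the theorem without passing through (1.3).

Section 2 contains the whole proof. In Section 3 we deduce (1.3) and Hoffman's bound from the theorem.

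As in [Minchenko, 2017], we use the assumption

$$X\cap\operatorname{dom}S=X\cap\operatorname{dom}F, \tag{H1}$$

where the domain of a mapping is the set of points at which its value is nonempty. Under (H1) the function $P_\mu$ is finite on $D$. The set $X$ is arbitrary, and no smoothness of $G$ is required. We denote by $|v|$ the Euclidean norm and by $\operatorname{dist}(v,C)$ the distance from $v$ to a set $C$, and we put $I_0=\{0\}\cup I$.

## 2 Global Penalization by a Ratio Test

Throughout this section the lower level data have the form

$$f(x,y)=\langle a_0,y\rangle,\qquad h_i(x,y)=\langle a_i,y\rangle+b_i(x),\quad i\in I, \tag{H2}$$

with fixed vectors $a_0,\dots,a_p\in R^m$ and arbitrary real functions $b_i$. For $y,w\in R^m$ let

$$K(y,w)=\{i\in I_0\mid \langle a_i,y\rangle\ne\langle a_i,w\rangle\}.$$

**Lemma 2.1.** *Let (H2) hold. There is a number $M>0$, depending only on $a_0,\dots,a_p$, such that for any $x$, any $w\in S(x)$ and any $y\in F(x)\setminus S(x)$ some point $z\in F(x)$ satisfies*

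$$|z-y|\le M\langle a_0,y-z\rangle\quad\text{and}\quad K(z,w)\subsetneq K(y,w). \tag{2.1}$$

*Proof.* The *sign pattern* of $u\in R^m$ is the list of signs ($-$, $0$ or $+$) of the numbers $\langle a_i,u\rangle$, $i\in I_0$. At most $3^p$ patterns occur among the vectors with $\langle a_0,u\rangle<0$. For each of them select one vector $d$ having this pattern, scaled so that $\langle a_0,d\rangle=-1$. Let $M>0$ be an upper bound for the norms of these finitely many vectors.

Now let $w\in S(x)$ and $y\in F(x)\setminus S(x)$. Then $\langle a_0,w-y\rangle<0$. Hence $0\in K(y,w)$, and $w-y$ has the same pattern as some selected vector $d$. The ratios

$$t_i=\frac{\langle a_i,w-y\rangle}{\langle a_i,d\rangle},\quad i\in K(y,w),$$

are therefore defined and positive. Let $t$ be the smallest of them, and put $z=y+td$. Then $|z-y|\le Mt=M\langle a_0,y-z\rangle$.

For $i\notin K(y,w)$ we have $\langle a_i,d\rangle=0$, so $\langle a_i,z\rangle=\langle a_i,y\rangle=\langle a_i,w\rangle$. For $i\in K(y,w)$ we have

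$$\langle a_i,z\rangle=\Big(1-\frac{t}{t_i}\Big)\langle a_i,y\rangle+\frac{t}{t_i}\langle a_i,w\rangle,\qquad 0<\frac{t}{t_i}\le 1.$$

In both cases $\langle a_i,z\rangle$ lies between $\langle a_i,y\rangle$ and $\langle a_i,w\rangle$. Since $y,w\in F(x)$, it follows that $z\in F(x)$. The same formulas show that $K(z,w)$ is contained in $K(y,w)$ and omits every index with $t_i=t$. ∎

**Theorem 2.1.** *Let (H1) and (H2) hold, and let $(x^0,y^0)$ be a global solution of (BLPP). Suppose that for some $l_0>0$*

$$|G(x,z)-G(x,y)|\le l_0|z-y|\quad\text{whenever }(x,y),(x,z)\in D, \tag{2.2}$$

*as is the case if $G$ is Lipschitz continuous on $D$ with constant $l_0$. Then $(x^0,y^0)$ is a global solution of (1.2) for every $\mu\ge\mu_0=l_0M$, where $M$ is the number from Lemma 2.1.*

*Proof.* Note that $P_\mu=G$ at feasible points, in particular at $(x^0,y^0)$. Suppose that

$$P_\mu(x,y)<G(x^0,y^0) \tag{2.3}$$

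for some $(x,y)\in D$. Fix this $x$ and, using (H1), a point $w\in S(x)$. Among all $y\in F(x)$ satisfying (2.3), choose one for which $K(y,w)$ has the fewest elements.

Since $(x^0,y^0)$ is a global solution, no feasible point satisfies (2.3). Thus $y\notin S(x)$, and Lemma 2.1 gives a point $z\in F(x)$ with (2.1). By (2.2),

$$P_\mu(x,z)-P_\mu(x,y)\le l_0|z-y|-\mu\langle a_0,y-z\rangle\le\Big(l_0-\frac{\mu}{M}\Big)|z-y|\le 0.$$

So $z$ also satisfies (2.3), while $K(z,w)$ has fewer elements than $K(y,w)$. This contradicts the choice of $y$. ∎

Theorem 2.1 contains [Minchenko, 2017, Theorem 2.1] in full. Neither $D$ nor $S(x)$ has to be bounded, and no condition is placed on the rank of the vectors $a_i$.

**Example 2.1.** This example shows why the step is taken along $d$ and not along $w-y$. Consider the lower level problem $y_2\to\min$, $y_2\ge0$, $0\le y_1\le x$, where $x\ge1$. Take $y=(0,1)$ and $w=(x,0)\in S(x)$. Moving from $y$ to $w$ lowers the objective by $1$ but covers a distance greater than $x$, which admits no uniform bound. The vector $d=(1,-1)$ has the same sign pattern as $w-y$ for every $x\ge 1$. The ratio test gives $t=1$ and $z=(1,0)\in S(x)$, at distance $\sqrt2$ from $y$.

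Here $(0,0)\in S(x)$ is still closer to $y$, and we make no claim that the construction gives the best constant. For sharp Hoffman constants see [Peña, 2019].

## 3 Error Bounds as Consequences of Global Penalization

The two statements below are known. The first is [Minchenko, 2017, Lemma 2.1], and the second is due to [Hoffman, 1952]. We include them to show that Section 2 replaces these results and loses nothing by avoiding them.

**Corollary 3.1.** *Let (H2) hold. Then (1.3) is valid with the number $M$ from Lemma 2.1.*

*Proof.* Fix $x\in\operatorname{dom}S$, and take $X=\{x\}$ and $G(x,y)=-\operatorname{dist}(y,S(x))$. Then (H1) holds, (2.2) holds with $l_0=1$, and every feasible point is a global solution with value $0$. Theorem 2.1 with $\mu=M$ gives $P_M\ge0$ on $D$, which is (1.3). ∎

**Corollary 3.2.** *For any $a_1,\dots,a_p\in R^m$ there is a number $M>0$ with the following property. If $b\in R^p$ and the set $Q=\{y\mid\langle a_i,y\rangle+b_i\le0,\ i\in I\}$ is nonempty, then for all $y\in R^m$*

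$$\operatorname{dist}(y,Q)\le M\,r(y),\quad\text{where } r(y)=\max\{0,\ \langle a_i,y\rangle+b_i,\ i\in I\}.$$

*Proof.* Regard $b$ as the upper level variable, and consider the lower level problem in the variables $(y,s)$:

$$s\to\min,\qquad s\ge0,\qquad \langle a_i,y\rangle-s+b_i\le0,\quad i\in I.$$

It has the form (H2). If $Q\ne\emptyset$, its optimal value is $0$ and its solution set is $Q\times\{0\}$. The point $(y,r(y))$ satisfies its constraints, so Corollary 3.1 yields

$$\operatorname{dist}(y,Q)\le\operatorname{dist}\big((y,r(y)),Q\times\{0\}\big)\le M\,r(y),$$

with $M$ independent of $b$ and $y$. ∎
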